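\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\def\P{{\mathcal P}}
\def\rP{\mathbb{P}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sK{{\mathsf K}}
\def\bnu{{\boldsymbol \nu}}
\def\bpi{{\boldsymbol \pi}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Approximate Nash Equilibria in Mean-Field Games with\\ Average Cost and Population-Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time $N$-agent games under the long-run average cost, when both costs and transitions depend on the empirical distribution of the states. Each agent observes its own state and this distribution. The state space is Polish, the action space is compact, the cost is bounded and continuous, and the transitions are weakly continuous and satisfy a drift condition. In such games one agent can retain an influence of order one for all $N$, so a mean-field equilibrium policy need not be an approximate Nash equilibrium. We show that a bounded number of agents can repair this. Suppose that the effect of an agent's initial state on its optimal cost per stage vanishes over long horizons, uniformly over measure flows. Then, for all large $N$, there is a symmetric $\eps$-Nash equilibrium in which all agents, apart from at most $8/\eps$ in expectation, play periodically restarted approximate mean-field equilibria. One population threshold also gives $\eps$-Nash equilibria for all normalized discounted costs. Under a minorization condition, a single profile with at most $2/\eps$ exceptional agents at a time is an $\eps$-equilibrium after every history and for all long horizons. No contraction, monotonicity or stability is assumed. The hypothesis on the initial state cannot be dropped: we give a three-state game that has no average-cost $\eps$-Nash equilibrium at all when $\eps<1/8$ and $N$ is large.
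\end{abstract}

\noindent\textbf{Key words.} Mean-field games, Nash equilibrium, average cost, uniform equilibrium.

\noindent\textbf{AMS subject classifications.} 91A15, 91A16, 91A10, 93E20.

\section{Introduction}\label{sec1}

Mean-field games \cite{HMC,LL}, and the anonymous sequential games that preceded them \cite{JR}, replace a game with many agents by the problem of one agent facing an exogenous population. The replacement is justified by showing that the solution of the limiting problem is nearly an equilibrium of the finite game. For discrete time and discounted cost, Saldi, Ba\c{s}ar and Raginsky \cite{SBR} gave this justification in a general model, in which the empirical distribution enters both the costs and the transition probabilities. They proposed the average cost as a further problem, to be approached by letting the discount factor tend to one.

The known average-cost results restrict the interaction. Saldi \cite{Sal} proves that a stationary mean-field equilibrium exists under drift and minorization conditions. His approximation theorem for the finite game, however, requires transitions that do not depend on the population, a restriction also used by Biswas \cite{Bis} and Wi\k{e}cek \cite{Wie}. Anahtarci, Kariksiz and Saldi \cite{AKS} work under a contraction condition. In continuous time, Cohen and Zell \cite{CZ} construct approximate equilibria when agents choose their own jump rates, and Tangpi and Zhang \cite{TZ} prove convergence of open-loop equilibria under displacement monotonicity. In both papers the population enters only the costs. For finite irreducible stochastic games with observed states, the existence of equilibria is classical \cite{Sob}, but that theory does not relate them to the mean-field game, and ergodic equilibria can be far from it \cite{CR}.

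Population-dependent transitions create two obstacles. First, the empirical distribution need not stay near a deterministic flow for long; see \cite{YGH} for lower bounds of this kind. A natural remedy is to restart the mean-field equilibrium from the observed distribution, in the spirit of model predictive control \cite{DHL}. The second obstacle survives restarting. Over a long horizon, one agent can change by a constant the proportion of time that the population spends in different regions. Section~\ref{sec6} gives a two-state game with positive transition probabilities in which an agent gains at least $1/8$ by deviating from the unique mean-field equilibrium, for every $N$.

In this paper we remove the second obstacle by using up the influence that an agent could exploit. When an agent's own state does not matter in the long run, a deviator can gain appreciably only by lowering a cost level that is common to everybody. This level is bounded, so it can be lowered by $\eps$ only $O(1/\eps)$ times. We assign a few agents to lower it in advance, and no further agent can then profit.

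Section~\ref{sec2} describes the game and the assumptions, and Section~\ref{sec3} constructs the restarted mean-field policy. Section~\ref{sec4} contains the main results. They concern bounded continuous costs and weakly continuous transitions with a drift condition. If the agent's own initial state is asymptotically irrelevant, the restarted policy becomes an $\eps$-Nash equilibrium once $O(1/\eps)$ agents, in expectation, are given other policies (Theorem~\ref{thmA}). Under minorization, which is the setting of the existence theorem in \cite{Sal}, the equilibrium can be made uniform in the horizon and valid after every history (Theorem~\ref{thmB}). Deviations may depend on the whole observed history. Unlike the Markov policies of \cite{SBR,Sal}, our policies use the observed empirical distribution.

Section~\ref{sec5} shows that, when the initial state does matter, approximate equilibria may fail to exist for all large $N$. Undiscounted stochastic games with observed play have approximate equilibria in considerable generality \cite{Vie,Ney}, while hidden states are known to cause failures \cite{Zil}. In our example the whole distribution of states is public, and revealing who occupies which state restores existence. Section~\ref{sec6} presents examples and Section~\ref{sec7} concludes. We know of no earlier average-cost approximation theorem that allows population-dependent transitions without a smallness, monotonicity or stability hypothesis.

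\smallskip

\noindent\textbf{Notation.} For a Polish space $\mathsf E$, the set $\P(\mathsf E)$ of Borel probability measures carries the weak topology, and $d$ is a compatible metric on $\P(\sX)$. We write $\nu(f)=\int f\,d\nu$, $\osc f=\sup f-\inf f$, and $[N]=\{1,\dots,N\}$. The supremum norm is $\|\cdot\|$. We often use the following standard fact: if $z\mapsto\xi_z$ is weakly continuous and $f$ is bounded and continuous, then $z\mapsto\int f(z,y)\,\xi_z(dy)$ is continuous.

\section{Finite Player Game with Average Cost}\label{sec2}

The dynamics and the information structure are those of \cite{SBR}. The state space $\sX$ and the action space $\sA$ are Polish. Agent $i\in[N]$ has state $x_i(t)$ and action $a_i(t)$ at time $t\ge0$, and
\[
e_t\coloneqq\frac1N\sum_{i=1}^N\delta_{x_i(t)} .
\]
The initial states are independent with law $\mu_0$. Given the past, the next states are independent, and $x_i(t+1)$ has law $p(\,\cdot\,|x_i(t),a_i(t),e_t)$. Agent $i$ pays
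\[
c_i(t)\coloneqq c(x_i(t),a_i(t),e_t).
\]

A \emph{policy} is a sequence of stochastic kernels that select $a_i(t)$ given the history
\[
\bigl(x_i(0),e_0,a_i(0),\dots,a_i(t-1),x_i(t),e_t\bigr).
\]
Agents randomize independently. The set of policies is $\Pi$, and a \emph{profile} is an element $\bpi\in\Pi^N$. A \emph{lottery} is a finitely supported distribution on $\Pi$, from which an agent draws privately before play. Since agents have perfect recall, a lottery is equivalent to a policy, by Kuhn's theorem \cite{Aum}.

For a bounded sequence $u=(u_t)_{t\geq0}$, put
\[
L_\beta(u)\coloneqq(1-\beta)\sum_{t\ge0}\beta^tu_t\quad(0<\beta<1),\qquad
L_1(u)\coloneqq\limsup_{n\to\infty}\frac1n\sum_{t<n}u_t .
\]
Each $L_\beta$ is monotone and convex, and commutes with adding constants. The \emph{$\beta$-cost} of Agent $i$ is
\[
J_{i,\beta}(\bpi)\coloneqq L_\beta\bigl((E^{\bpi}[c_i(t)])_{t\ge0}\bigr).
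\]
Thus $\beta=1$ gives the average cost.

\begin{definition}
A profile $\bpi$ is an \emph{$\eps$-Nash equilibrium} for the $\beta$-cost if $J_{i,\beta}(\bpi)\le J_{i,\beta}(\bpi_{-i},\tau)+\eps$ for all $i\in[N]$ and $\tau\in\Pi$.
\end{definition}

Let $u$ take values in $[0,1]$, and let $\bar u$ be obtained by averaging $u$ over consecutive intervals of length $\ell$. Then
\begin{equation}\label{avg}
|L_\beta(u)-L_\beta(\bar u)|\le\ell(1-\beta),\qquad 0<\beta\le1 .
\end{equation}
This is clear for $\beta=1$. For $\beta<1$, averaging $u$ is the same as averaging the weights $(1-\beta)\beta^t$. Each averaged weight is at least $\beta^\ell$ times the original one, so at most $1-\beta^\ell$ of the total weight is moved.

\subsection{Assumptions}

\textbf{Assumption 1.}
\begin{itemize}
\item[(a)] $\sA$ is compact, and $c:\sX\times\sA\times\P(\sX)\to[0,1]$ is continuous.
\item[(b)] $p:\sX\times\sA\times\P(\sX)\to\P(\sX)$ is continuous.
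\item[(c)] There are a function $w:\sX\to[0,\infty)$ with compact sublevel sets and constants $\alpha\in[0,1)$, $b\ge0$ such that $\mu_0(w)<\infty$ and
\[
\int w(y)\,p(dy|x,a,\mu)\le\alpha w(x)+b\quad\text{for all }x,a,\mu .
\]
\end{itemize}

If $\sX$ is compact, (c) holds with $w=0$. Fix $M\ge\max\{1,\mu_0(w),b/(1-\alpha)\}$. Whatever the policies and the initial law,
\begin{equation}\label{drift}
E[w(x_i(t))]\le\max\{E[w(x_i(0))],M\}\quad\text{for all }t .
\end{equation}
For $R\ge M$, the sets
\[
\sX_R\coloneqq\{x:w(x)\le R\},\qquad \sK_R\coloneqq\{\nu\in\P(\sX):\nu(w)\le R\}
\]
are nonempty and compact, and $\sK_R$ is convex.

Given a flow $\bnu=(\nu_0,\dots,\nu_{T-1})\in\P(\sX)^T$, let $V^\bnu_T=0$ and
\[
Q^\bnu_t(x,a)\coloneqq c(x,a,\nu_t)+\int V^\bnu_{t+1}(y)\,p(dy|x,a,\nu_t),\qquad
V^\bnu_t(x)\coloneqq\min_{a\in\sA}Q^\bnu_t(x,a).
\]
Then $V^\bnu_0(x)$ is the optimal $T$-stage cost of one agent that starts at $x$ and faces the exogenous flow $\bnu$. By backward induction, $Q^\bnu_t$ and $V^\bnu_t$ are jointly continuous in $\bnu$ and their arguments.

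\medskip
\noindent\textbf{Assumption 2.} For every $R\ge M$,
\[
\omega_R(T)\coloneqq\frac1T\sup\bigl\{|V^\bnu_0(x)-V^\bnu_0(y)|:\bnu\in\sK_R^T,\ x,y\in\sX_R\bigr\}\longrightarrow0\quad\text{as }T\to\infty .
\]

\noindent\textbf{Assumption 3.} There are $\lambda\in(0,1)$ and $\zeta\in\P(\sX)$ with $p(\,\cdot\,|x,a,\mu)\ge\lambda\zeta(\,\cdot\,)$ for all $x,a,\mu$.

\begin{remark}
Assumption 2 concerns a single agent and says nothing about the stability of the population. Assumption 3 implies it, because then $\osc V^\bnu_t\le1+(1-\lambda)\osc V^\bnu_{t+1}$, and so $\osc V^\bnu_0\le1/\lambda$. Assumptions 1 and 3 give $\zeta(w)<\infty$. When both hold, we also take $M\ge\zeta(w)$.
\end{remark}

\section{Mean-Field Games and Restarted Equilibria}\label{sec3}

Assumption 1 is in force in this section. Fix a horizon $T$. A \emph{Markov policy} is a tuple $\phi=(\phi_0,\dots,\phi_{T-1})$ of kernels $\phi_t:\sX\to\P(\sA)$. It is \emph{continuous} if each $\phi_t$ is. The flow $\Lambda(\phi,\nu)\in\P(\sX)^T$ that it generates from $\nu$ is given by $\nu_0=\nu$ and
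\[
\nu_{t+1}=\iint p(\,\cdot\,|x,a,\nu_t)\,\phi_t(da|x)\,\nu_t(dx).
\]
If $R\ge M$ and $\nu\in\sK_R$, then $\Lambda(\phi,\nu)\in\sK_R^T$.

Let $U^{\bnu,\phi}_t(x)$ be the cost of using $\phi$ against $\bnu$ from state $x$ at time $t$. It obeys the recursion for $V^\bnu_t$, with the minimum replaced by the integral against $\phi_t(da|x)$. If $\phi$ is continuous, so are $\Lambda(\phi,\cdot)$ and $(\bnu,x)\mapsto U^{\bnu,\phi}_t(x)$.

The pair $(\phi,\bnu)$ with $\bnu=\Lambda(\phi,\nu)$ is a $T$-stage \emph{mean-field equilibrium} if $\nu(U^{\bnu,\phi}_0)=\nu(V^\bnu_0)$. We measure the error of an approximate equilibrium by
\[
\Delta(\phi,\nu)\coloneqq\sup_{x\in\sX}\frac{U^{\bnu,\phi}_0(x)-V^\bnu_0(x)}{1+w(x)},\qquad\bnu=\Lambda(\phi,\nu).
\]

\begin{definition}
A \emph{$(T,R,\delta)$-menu} is a Borel map $\nu\mapsto\phi^\nu$ from $\P(\sX)$ to a finite set of continuous Markov policies, such that $\Delta(\phi^\nu,\nu)\le\delta$ for all $\nu\in\sK_R$. Its \emph{restarted policy} $\pi\in\Pi$ chooses
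\[
a_i(kT+t)\sim\phi^{e_{kT}}_t(\,\cdot\,|x_i(kT+t)),\qquad k\ge0,\quad 0\le t<T .
\]
The time interval $[kT,(k+1)T)$ is called \emph{block} $k$.
\end{definition}

The restarted policy does not depend on $N$ or $\beta$. It consults the empirical distribution once per block, to select one of finitely many Markov policies.

\begin{theorem}\label{menu}
Under Assumption 1, a $(T,R,\delta)$-menu exists for all $T\ge1$, $R\ge M$ and $\delta>0$.
\end{theorem}

We use Boltzmann policies, a familiar regularization \cite{CK}. They supply the continuity of the policy, which is a hypothesis in \cite{SBR}.

\begin{proof}
Let $m\in\P(\sA)$ have full support. For $\theta>0$ and $\bnu\in\sK_R^T$, let $\psi^\bnu_t(da|x)$ be proportional to $\exp(-Q^\bnu_t(x,a)/\theta)\,m(da)$. This kernel is continuous in $(\bnu,x)$. Put
\[
\gamma_t(\bnu,x)\coloneqq\int Q^\bnu_t(x,a)\,\psi^\bnu_t(da|x)-V^\bnu_t(x)\in[0,T].
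\]
Fix $r\geq M$ and $s>0$. By uniform continuity on $\sK_R^T\times\sX_r\times\sA$, the set $\{a:Q^\bnu_t(x,a)\le V^\bnu_t(x)+s\}$ contains a ball whose radius does not depend on $(\bnu,x)\in\sK_R^T\times\sX_r$. Since $\sA$ is compact, its $m$-measure is at least some $m_*>0$. Hence $\gamma_t\le2s+Te^{-s/\theta}/m_*$ on $\sK_R^T\times\sX_r$. Outside $\sX_r$ we have $\gamma_t/(1+w)\le T/(1+r)$. We can therefore choose $\theta$ so that
\[
\gamma_t(\bnu,x)\le\frac{\delta\,(1+w(x))}{2T(1+M)}\quad\text{for all }t,\ \bnu\in\sK_R^T,\ x\in\sX .
\]
The excess cost of $\psi^\bnu$ against $\bnu$ is the expected sum of the $\gamma_t$ along the trajectory. The bound \eqref{drift} applies to this trajectory too, so
\[
U^{\bnu,\psi^\bnu}_0(x)-V^\bnu_0(x)\le\tfrac{\delta}{2}(1+w(x)).
\]

Fix $\nu\in\sK_R$. The map $\bnu\mapsto\Lambda(\psi^\bnu,\nu)$ is continuous from the compact convex set $\sK_R^T$ to itself. By the Schauder--Tychonoff theorem it has a fixed point $\bnu$. The continuous policy $\phi=\psi^\bnu$ satisfies $\Delta(\phi,\nu)\le\delta/2$.

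For continuous $\phi$, the function $\Delta(\phi,\cdot)$ is continuous. Indeed, the supremum over $\sX_r$ is continuous in $\nu$, and it differs from $\Delta$ by at most $T/(1+r)$. So finitely many of the open sets $\{\Delta(\phi,\cdot)<\delta\}$ cover $\sK_R$. List the corresponding policies. Let $\phi^\nu$ be the first one with $\Delta(\phi,\nu)<\delta$, or the first in the list if there is none.
\end{proof}

\begin{remark}\label{exact}
For fixed $T$ and $R$, the flows $\Lambda(\phi^\nu,\nu)$, $\nu\in\sK_R$, approach the set of exact equilibrium flows uniformly as $\delta\to0$. To see this, note that the state-action laws $\xi_t=\nu_t\otimes\phi^\nu_t$ lie in a compact set and satisfy
\[
\sum_{t<T}\xi_t\bigl(c(\cdot,\cdot,\nu_t)\bigr)-\nu_0(V^\bnu_0)\le\delta(1+R).
\]
This inequality and the recursion for $\nu_t$ pass to weak limits. Disintegrating any limit gives a mean-field equilibrium.
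\end{remark}

\section{Existence of Approximate Nash Equilibria}\label{sec4}

The following two theorems are the main results of the paper.

\begin{theorem}\label{thmA}
Suppose that Assumptions 1 and 2 hold, and let $0<\eps\le1/2$. There are $T$, $R$, $\delta$ and $\beta_0<1$ with the following property. For the restarted policy $\pi$ of any $(T,R,\delta)$-menu, there is $N(\eps)$ such that, for every $N\ge N(\eps)$ and every $\beta\in[\beta_0,1]$, some lottery $\sigma$ satisfies:
\begin{itemize}
\item[(i)] $\sigma$ selects $\pi$ with probability at least $1-8/(\eps N)$;
\item[(ii)] $(\sigma,\dots,\sigma)$ is an $\eps$-Nash equilibrium for the $\beta$-cost.
\end{itemize}
\end{theorem}

In Theorem~\ref{thmA}, the lottery depends on $N$ and $\beta$, and an agent's cost is evaluated before its draw. Under minorization no lottery is needed, and one profile serves all sufficiently patient agents.

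\begin{theorem}\label{thmB}
Suppose that Assumptions 1 and 3 hold, and let $0<\eps\le1/2$. There are $T$, $R$, $\delta$ with the following property. For the restarted policy $\pi$ of any $(T,R,\delta)$-menu, there is $N(\eps)$ such that, for every $N\ge N(\eps)$, some profile $\bpi^*$ and some integer $n_0$ satisfy:
\begin{itemize}
\item[(i)] In each block, all but at most $2/\eps$ agents follow $\pi$. The exceptions rotate on a fixed periodic schedule, in which each agent is an exception in a fraction at most $2/(\eps N)$ of the blocks.
\item[(ii)] Start play under $\bpi^*$ at any time, after any history of states and actions. No agent can reduce by more than $\eps$ its expected average cost over the next $n$ stages, for any $n\ge n_0$, or its $\beta$-cost from that time on, for any $\beta\in[1-1/n_0,1]$.
\end{itemize}
\end{theorem}

The proofs have two steps. We first find a function $g$ of the empirical distribution such that, up to small errors, an agent following $\pi$ pays $g$ and no agent can pay less. We then modify a few policies so that no further agent can appreciably lower the long-run value of $g$.

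Throughout the section, we set
\begin{equation}\label{const}
\eta\coloneqq\frac{\eps}{30},\qquad R\coloneqq\frac{2M}{\eta},\qquad\delta\coloneqq\frac{\eta}{1+R}.
\end{equation}
We choose $T$ with $\omega_R(T)\le\eta$, put $\beta_0\coloneqq1-\eta/T$, and fix a $(T,R,\delta)$-menu with restarted policy $\pi$.

\subsection{A Common Cost Level}

\begin{proposition}\label{block}
There is $\kappa\in(0,1)$ with the following property. Let $N\ge1/\kappa$, and start from any configuration with $e_0\in\sK_R$. Put $\phi=\phi^{e_0}$ and $\bnu=\Lambda(\phi,e_0)$. Suppose that the agents in a set $D$ with $|D|\le\kappa N$ use arbitrary policies, and that all the others use $\phi$. Then
\begin{equation}\label{track}
\rP\Bigl(\max_{t<T}d(e_t,\nu_t)>\eta\Bigr)\le\eta .
\end{equation}
Moreover, for each $i$ with $x_i(0)\in\sX_R$,
\begin{align}
E\Bigl[\sum_{t<T}c_i(t)\Bigr]&\ge V^\bnu_0(x_i(0))-\eta,\label{lower}\\
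E\Bigl[\sum_{t<T}c_i(t)\Bigr]&\le U^{\bnu,\phi}_0(x_i(0))+\eta\qquad\text{if }i\notin D.\label{upper}
\end{align}
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $N\to\infty$ and $|D|/N\to0$. Passing to a subsequence, we may assume that the same inequality fails in all of them, that $\phi$ is the same, and that $e_0\to\nu^*\in\sK_R$. Let $\bnu^*=\Lambda(\phi,\nu^*)$, so that $\bnu\to\bnu^*$.

We claim that $e_t\to\nu^*_t$ in probability for each $t<T$. For bounded continuous $f$, the function
\[
F(\mu)\coloneqq\iiint f(y)\,p(dy|x,a,\mu)\,\phi_t(da|x)\,\mu(dx)
\]
is bounded and continuous. Given the history up to the states at time $t$, the variables $f(x_j(t+1))$, $j\notin D$, are independent. Bounding their variances gives
\[
E\bigl[|e_{t+1}(f)-F(e_t)|\bigr]\le\|f\|\bigl(N^{-1/2}+2|D|/N\bigr).
\]
Since $F(\nu^*_t)=\nu^*_{t+1}(f)$, and countably many $f$ determine the weak topology, the claim follows by induction. Thus \eqref{track} holds eventually along the sequence.

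Next, let $h_t$ be either $V^{\bnu^*}_t$ for all $t$, or $U^{\bnu^*,\phi}_t$ for all $t$. Define the bounded continuous functions
\[
\Gamma_t(x,a,\mu)\coloneqq c(x,a,\mu)+\int h_{t+1}(y)\,p(dy|x,a,\mu)-h_t(x).
\]
Telescoping gives
\[
E\Bigl[\sum_{t<T}c_i(t)\Bigr]-h_0(x_i(0))=\sum_{t<T}E\bigl[\Gamma_t(x_i(t),a_i(t),e_t)\bigr].
\]
By \eqref{drift}, $\rP(x_i(t)\notin\sX_r)\le R/r$. Also, $\Gamma_t(\cdot,\cdot,\mu)\to\Gamma_t(\cdot,\cdot,\nu^*_t)$ uniformly on $\sX_r\times\sA$ as $\mu\to\nu^*_t$. So replacing $e_t$ by $\nu^*_t$ on the right causes an error that tends to zero.

For the first choice of $h_t$, we have $\Gamma_t(\cdot,\cdot,\nu^*_t)\ge0$. For the second, $\int\Gamma_t(x,a,\nu^*_t)\,\phi_t(da|x)=0$, so the expectation vanishes when $i\notin D$. Finally, $V^\bnu_0\to V^{\bnu^*}_0$ and $U^{\bnu,\phi}_0\to U^{\bnu^*,\phi}_0$ uniformly on $\sX_R$. Hence \eqref{lower} and \eqref{upper} also hold eventually, a contradiction.
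\end{proof}

Fix $x_*\in\sX_R$, and define
\[
g(\nu)\coloneqq\frac1T\,V_0^{\Lambda(\phi^\nu,\nu)}(x_*)\in[0,1],\qquad g_t\coloneqq g\bigl(e_{T\lfloor t/T\rfloor}\bigr).
\]
The function $g$ is Borel, and every agent observes $g_t$. Let $\bar c_{i,k}$ be the average of $c_i(t)$ over block $k$. Call this block \emph{regular for $i$} if $e_{kT}\in\sK_R$ and $x_i(kT)\in\sX_R$, and let $q_{i,k}$ be the probability that it is not.

\begin{corollary}\label{common}
Let $N\ge1/\kappa$, and consider a profile in which at most $\kappa N$ agents use a policy other than $\pi$. For any initial law and all $i,k$,
\begin{align}
E[\bar c_{i,k}]&\ge E[g_{kT}]-2\eta-q_{i,k},\label{glow}\\
E[\bar c_{i,k}]&\le E[g_{kT}]+3\eta+q_{i,k}\qquad\text{if Agent $i$ uses $\pi$.}\label{gup}
\end{align}
If $E[w(x_j(0))]\le M$ for all $j$, then $q_{i,k}\le\eta$.
\end{corollary}

\begin{proof}
Condition on the history of all agents up to the states at time $kT$. With this history fixed, the continuation of each policy is again a policy, so Proposition~\ref{block} applies if the block is regular for $i$. In that case, with $\bnu=\Lambda(\phi^{e_{kT}},e_{kT})$,
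\[
\bigl|V^\bnu_0(x_i(kT))/T-g_{kT}\bigr|\le\omega_R(T)\le\eta,
\]
and the menu policy has excess cost at most $\delta(1+R)=\eta$ from $x_i(kT)$. The conditional expectation of $\bar c_{i,k}$ is therefore at least $g_{kT}-2\eta$. It is at most $g_{kT}+3\eta$ if Agent $i$ uses $\pi$. If the block is not regular, we use $|\bar c_{i,k}-g_{kT}|\le1$. For the last assertion, \eqref{drift} and Markov's inequality give $q_{i,k}\le2M/R=\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmA}}

The expectations of $g_{kT}$ in Corollary~\ref{common} are taken under the profile actually played, and one agent may change them by a constant. The next lemma deals with this. Fix $N$ and $\beta$, and put
\[
W(\bpi)\coloneqq L_\beta\bigl((E^{\bpi}[g_t])_{t\ge0}\bigr)\in[0,1].
\]

\begin{lemma}\label{sat}
For $0<s\le1/4$, there is a lottery $\sigma$ that selects $\pi$ with probability at least $1-4/(sN)$ and satisfies
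\begin{equation}\label{satineq}
W(\tau,\sigma,\dots,\sigma)\ge W(\sigma,\dots,\sigma)-s\quad\text{for all }\tau\in\Pi .
\end{equation}
\end{lemma}

\begin{proof}
Start with $\sigma=\delta_\pi$. Whenever some $\tau$ violates \eqref{satineq}, replace $\sigma$ by
\[
\sigma'\coloneqq\Bigl(1-\frac sN\Bigr)\sigma+\frac sN\,\delta_\tau .
\]
Under $(\sigma',\dots,\sigma')$, the number of agents that take the second branch is binomial with parameters $N$ and $s/N$. Let $p_0$, $p_1$, $p_2$ be the probabilities that this number is zero, one, and at least two. Then $p_1\ge s(1-s)$ and $p_2\le s^2/2$.

Given that the number is zero, $(e_t)$ has its law under $(\sigma,\dots,\sigma)$. Given that it is one, the symmetry of the game shows that $(e_t)$ has its law under $(\tau,\sigma,\dots,\sigma)$. Write $W_0=W(\sigma,\dots,\sigma)$. Since $L_\beta$ is convex,
\[
W(\sigma',\dots,\sigma')\le p_0W_0+p_1(W_0-s)+p_2\le W_0-s^2\bigl(\tfrac12-s\bigr)\le W_0-\frac{s^2}{4}.
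\]
So the procedure stops after at most $4/s^2$ steps. Each step lowers the probability of $\pi$ by at most $s/N$.
\end{proof}

This procedure is a Frank--Wolfe descent \cite{FW}. It is related to the fact that locally optimal symmetric profiles of common-payoff games are Nash equilibria \cite{Emm}. What matters here is that the total mass moved is $O(1/N)$, with no compactness of $\Pi$ and no dependence on $\beta$.

\begin{proof}[Proof of Theorem~\ref{thmA}]
Let $N\ge(1+8/\eps)/(\kappa\eta)$, and take $\sigma$ from Lemma~\ref{sat} with $s=\eps/2$. This gives (i). By symmetry it suffices to consider a deviation $\tau$ of Agent 1.

Under both $(\sigma,\dots,\sigma)$ and $(\tau,\sigma,\dots,\sigma)$, the number of agents not using $\pi$ has mean at most $1+8/\eps$. It therefore exceeds $\kappa N$ with probability at most $\eta$. Under the first profile, Agent 1 fails to draw $\pi$ with probability at most $\eta$. The draws are independent of the initial states. Conditioning on them and applying Corollary~\ref{common}, we get for every $k$
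\begin{align*}
E^{(\tau,\sigma,\dots,\sigma)}[\bar c_{1,k}]&\ge E^{(\tau,\sigma,\dots,\sigma)}[g_{kT}]-4\eta,\\
E^{(\sigma,\dots,\sigma)}[\bar c_{1,k}]&\le E^{(\sigma,\dots,\sigma)}[g_{kT}]+6\eta .
\end{align*}
By \eqref{avg}, averaging over blocks changes a $\beta$-cost by at most $T(1-\beta)\le\eta$. Consequently,
\begin{align*}
J_{1,\beta}(\tau,\sigma,\dots,\sigma)&\ge W(\tau,\sigma,\dots,\sigma)-5\eta\\
&\ge W(\sigma,\dots,\sigma)-\eps/2-5\eta\\
&\ge J_{1,\beta}(\sigma,\dots,\sigma)-\eps/2-12\eta .
\end{align*}
Since $12\eta<\eps/2$, this proves (ii).
\end{proof}

\begin{remark}
The population in this equilibrium does follow the mean-field game. By \eqref{track}, in each block $k$ the empirical flow stays within $\eta$ of $\Lambda(\phi^{e_{kT}},e_{kT})$, with $e_{kT}\in\sK_R$, with probability at least $1-3\eta$. By Remark~\ref{exact}, that flow is within $\eta$ of an exact equilibrium flow if we use a sufficiently accurate menu.
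\end{remark}

\begin{corollary}\label{allbeta}
Under Assumptions 1 and 2, for every $\eps>0$ there is $N(\eps)$ such that a symmetric $\eps$-Nash equilibrium for the $\beta$-cost exists for all $N\ge N(\eps)$ and all $\beta\in(0,1]$.
\end{corollary}

\begin{proof}
We may assume $\eps\le1/2$, and only $\beta\le\beta_0$ remains. Choose $T'$ with $\beta_0^{T'}\le\eta$. Choose a finite set of discount factors such that each $\beta\le\beta_0$ has a $\gamma$ in the set with
\[
\sum_{t<T'}|(1-\beta)\beta^t-(1-\gamma)\gamma^t|\le\eta .
\]
The proofs of Theorem~\ref{menu} and Proposition~\ref{block} apply unchanged to the horizon $T'$ and the stage costs $(1-\gamma)\gamma^tc$. Let all agents use the restarted policy of a $(T',R,\delta)$-menu for these costs. For large $N$, a deviator gains at most $3\eta$ in the weighted cost of the first block when that block is regular. Irregularity, the change of weights and the stages after the first block each add at most $\eta$. Only finitely many menus are involved, so one threshold for $N$ suffices.
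\end{proof}

\subsection{Proof of Theorem~\ref{thmB}}

Suppose now that Assumption 3 holds. Fix $N$, and put $\vartheta\coloneqq\lambda^N$. The transition law of the configuration dominates $\vartheta\zeta^{\otimes N}$. We may therefore realize each transition by first tossing an independent coin, which the agents do not see. With probability $\vartheta$ there is a \emph{reset}, and the new configuration is drawn from $\zeta^{\otimes N}$ independently of the past. Otherwise it is drawn from the residual kernel.

Let $H$ be a multiple of $T$. A policy is \emph{$H$-periodic} if in every interval $[jH,(j+1)H)$ it applies the same $H$-stage policy to the observations made in that interval. Such a policy is also periodic for every multiple of $H$, and $\pi$ is $T$-periodic. For an initial configuration $\bx\in\sX^N$, put
\[
G_n(\bpi,\bx)\coloneqq\frac1n\sum_{t<n}E^{\bpi}_{\bx}[g_t],
\]
and define
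\[
\rho^+(\bpi)\coloneqq\limsup_{n\to\infty}\,\sup_{\bx}G_n(\bpi,\bx),\qquad
\rho^-_i(\bpi)\coloneqq\liminf_{n\to\infty}\,\inf_{\bx,\,\tau\in\Pi}G_n((\bpi_{-i},\tau),\bx).
\]
The next lemma says that a level which one agent can attain over some long horizons, from some configurations, can be nearly attained over all long horizons, from all configurations.

\begin{lemma}\label{periodic}
Suppose that all the policies in $\bpi_{-i}$ are periodic and that $\rho^-_i(\bpi)<r<1$. Then there is a periodic policy $\tau$ with $\rho^+(\bpi_{-i},\tau)\le r$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Let $N\ge(1+2/\eps)/(\kappa\eta)$, and start with $\bpi^0=(\pi,\dots,\pi)$. Suppose that in $\bpi^k$ the first $k$ agents use periodic policies and the others use $\pi$. If
\[
\rho^-_{k+1}(\bpi^k)<\rho^+(\bpi^k)-\eps/2,
\]
Lemma~\ref{periodic} provides a periodic policy for Agent $k+1$. Substituting it gives a profile $\bpi^{k+1}$ with $\rho^+(\bpi^{k+1})\le\rho^+(\bpi^k)-\eps/2$. Since $\rho^+\in[0,1]$, the construction stops at some $k\le2/\eps$. Put $\rho=\rho^+(\bpi^k)$. By symmetry, $\rho^-_i(\bpi^k)\ge\rho-\eps/2$ for all $i>k$. Note that $k+1\le\kappa N$ and $k/N\le\eta$.

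Choose a multiple $H$ of $T$ so large that $T/(\vartheta H)\le\eta$ and, for all $\bx$, $\tau$ and $i>k$,
\[
G_H(\bpi^k,\bx)\le\rho+\eta,\qquad G_H((\bpi^k_{-i},\tau),\bx)\ge\rho-\eps/2-\eta .
\]
Start from any $\bx$. Conditioning on the time of the first reset, and applying \eqref{drift} from that time on, gives $q_{i,j}\le(1-\vartheta)^{jT}+\eta$. The average of $q_{i,j}$ over the first $H/T$ blocks is thus at most $2\eta$. By Corollary~\ref{common}, for $i>k$,
\begin{equation}\label{epoch}
\frac1H\sum_{t<H}E^{\bpi^k}_{\bx}[c_i(t)]\le\rho+6\eta,\qquad
\frac1H\sum_{t<H}E^{(\bpi^k_{-i},\tau)}_{\bx}[c_i(t)]\ge\rho-\frac\eps2-5\eta .
\end{equation}

Call $[mH,(m+1)H)$ epoch $m$. Under $\bpi^*$, Agent $i$ applies to its observations in epoch $m$ the policy with index $i+m$ (mod $N$) in $\bpi^k$. This gives (i).

For (ii), fix a time $t_0$, a history, an agent and a deviation. Let $u_t\in[-1,1]$ be the agent's expected cost at time $t_0+t$ under $\bpi^*$, minus its expected cost under the deviation. Consider an epoch that begins at or after $t_0$, and condition on the complete history at its start. If the agent's index in that epoch exceeds $k$, then \eqref{epoch} applies, so $u$ has average at most $\eps/2+11\eta$ over the epoch. In any $N$ consecutive epochs the index is at most $k$ exactly $k$ times. Hence $u$ has average at most $\eps/2+12\eta$ over any $N$ consecutive complete epochs.

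Split the time after $t_0$ into an initial piece shorter than $H$, followed by such cycles of length $NH$. The average of $u$ over $n$ stages is then at most
\[
\eps/2+12\eta+2NH/n .
\]
For $\beta<1$, the initial piece has weight at most $H(1-\beta)$. Applying \eqref{avg} to $(1+u)/2$ on the remaining stages gives
\[
L_\beta(u)\le\eps/2+12\eta+3NH(1-\beta).
\]
Any $n_0\ge3NH/\eta$ therefore works. The case $\beta=1$ follows from the bound on the $n$-stage averages.
\end{proof}

\section{Nonexistence without Assumption 2}\label{sec5}

Consider the following timing game. Let $\sX=\{*,0,1\}$ and $\sA=\{\text{wait},\text{stop}\}$. States $0$ and $1$ are absorbing. An agent at $*$ is \emph{active}, and it remains active if it waits. If it stops, it moves according to
\[
p(0\,|*,\text{stop},\mu)=1-\mu(*),\qquad p(1\,|*,\text{stop},\mu)=\mu(*).
\]
The cost is $0$ in state $0$ and $1$ in the other states, and $\mu_0=(\delta_*+\delta_1)/2$. Assumption 1 holds.

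Say that an agent \emph{wins} if it reaches state $0$. Its average cost is one minus its probability of winning. Each active agent wants to stop, but only after the others have done so.

\begin{theorem}\label{thmC}
In this game, for every $N$ and every profile $\bpi\in\Pi^N$, some agent can lower its average cost by at least $1/8-3/\sqrt N$. In particular, if $\eps<1/8$, there is no $\eps$-Nash equilibrium for the average cost once $N$ is large enough.
\end{theorem}

If the agents could see each other's states, the rule ``stop when no agent with a smaller label is active'' would be an exact equilibrium, because those behind a deviator would wait for it. The proof shows that, with anonymous observations, the agents cannot wait for a deviator without also waiting forever when nobody has deviated.

\begin{proof}
The history of an agent that is still active at time $t$ is determined by $(e_0,\dots,e_t)$. Let $f_i(e_0,\dots,e_t)$ be the probability that Agent $i$ stops after this history. Take independent uniform variables $\upsilon_{i,t}$ and $\xi_i$ on $[0,1]$. They are independent of the set $S$ of initially active agents, which is a uniformly random subset of $[N]$.

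Say that label $i$ is \emph{called} at time $t$ if $\upsilon_{i,t}<f_i(e_0,\dots,e_t)$, whether or not Agent $i$ is active. We realize the play by letting an active agent stop at its first call, and win if $\xi_i>e_t(*)$.

For $B\subsetneq[N]$, define the \emph{$B$-run} as follows. The agents in $B$ start active and behave as just described, one further agent stays at $*$ forever, and the rest start at $1$. The resulting sequence $(e_t)$ does not depend on who the further agent is. Let $Z(B)$ be the set of labels never called in the $B$-run, with $Z([N])=\emptyset$, and put
\[
z_1(B)\coloneqq|Z(B)\cap B|,\qquad z_0(B)\coloneqq|Z(B)\setminus B| .
\]
If $i\in S$ and the other agents follow $\bpi$, then $(e_t)$ coincides with the $(S\setminus\{i\})$-run up to and including the time when $i$ stops. In the expectations below, $B$ is uniform on the subsets of $[N]$ and independent of $(\upsilon,\xi)$.

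\emph{Step 1: the number of winners.} Let $Y$ be the number of active agents that never stop under $\bpi$. An agent $i\in S$ never stops if and only if $i\in Z(S\setminus\{i\})$. Therefore
\[
E[Y]=\sum_{i}\sum_{B\not\ni i}2^{-N}\,\rP(i\in Z(B))=E[z_0(B)].
\]
Order the stopping agents by time, breaking ties arbitrarily. The $l$-th of them stops when at least $|S|-l+1$ agents are active. Moreover, $\xi_i$ has no effect before Agent $i$ stops. So the expected number of winners is at most
\begin{align}
E\Bigl[\sum_{j=Y+1}^{|S|}\Bigl(1-\frac jN\Bigr)\Bigr]
&=E\Bigl[|S|-\frac{|S|(|S|+1)}{2N}\Bigr]-E\Bigl[Y-\frac{Y(Y+1)}{2N}\Bigr]\nonumber\\
&\le\frac{3N}8-\frac{E[z_0(B)]}2+\frac12 .\label{winners}
\end{align}
Here we used $E[|S|]=N/2$, $E[|S|^2]\ge N^2/4$ and $Y\le N$.

\emph{Step 2: waiting.} Let Agent $i$ deviate by waiting until time $t$ and then stopping. As $t\to\infty$, its probability of winning tends to
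\[
v_i\coloneqq E\Bigl[1_{\{i\in S\}}\Bigl(1-\frac{z_1(S\setminus\{i\})+1}{N}\Bigr)\Bigr].
\]
The factor $1-(z_1(B)+1)/N$ lies in $[0,1]$ for every $B$, and $E\bigl[\bigl||B|-N/2\bigr|\bigr]\le\sqrt N/2$. Hence
\begin{equation}\label{waiting}
\sum_iv_i=E\Bigl[(N-|B|)\Bigl(1-\frac{z_1(B)+1}{N}\Bigr)\Bigr]
\ge\frac N2-\frac{E[z_1(B)]}2-\frac12-\frac{\sqrt N}2 .
\end{equation}

\emph{Step 3: comparing $z_1$ and $z_0$.} Fix $(\upsilon,\xi)$. List the labels in the order of their first calls in the $B$-run, breaking ties by label. Put the labels of $Z(B)$ last, in increasing order. For $B=[N]$, use the natural order. Set $s_l=1$ if the $l$-th label of the list belongs to $B$, and $s_l=-1$ otherwise.

The map $B\mapsto(s_1,\dots,s_N)$ is injective. Indeed, the signs determine $|B|$. If $|B|<N$, this determines $e_0$. Once $e_0,\dots,e_t$ are known, so are the labels first called at time $t$. The next unread signs tell which of them belong to $B$, and together with $\xi$ this determines $e_{t+1}$. In this way the signs determine the whole list, and hence $B$.

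The map is therefore a bijection onto $\{-1,1\}^N$, so the signs are independent and uniform when $B$ is uniform. Now $z_1(B)-z_0(B)$ is the sum of a final segment of the signs. Doob's $L^2$ inequality gives
\[
E[z_1(B)-z_0(B)]\le E\Bigl[\max_l|s_l+\dots+s_N|\Bigr]\le2\sqrt N .
\]

Subtracting \eqref{winners} from \eqref{waiting}, we find that the limiting gains of the $N$ agents sum to at least $N/8-\frac32\sqrt N-1$. Some agent thus has a limiting gain strictly greater than $1/8-3/\sqrt N$, and a large finite $t$ gives the required deviation.
\end{proof}

\section{Examples}\label{sec6}

\subsection{Additive Noise Models}

Consider the model of \cite[Section 5]{SBR}, with $\sX=\mathbb R$ and $\sA$ compact:
\[
x_i(t+1)=\int f(x_i(t),a_i(t),y)\,e_t(dy)+h(x_i(t),a_i(t))\,\xi_i(t).
\]
Let the noise variables be independent and standard normal. Suppose that $f$ and $h$ are bounded and continuous, that $\inf|h|>0$, that $\mu_0$ has a finite second moment, and that $c$ satisfies Assumption 1(a). Then Assumption 1 holds with $w(x)=x^2$, $\alpha=0$ and $b=\|f\|^2+\|h\|^2$. The transition densities have a common positive lower bound on $[0,1]$, so Assumption 3 holds. Theorems~\ref{thmA} and \ref{thmB} apply however strong the coupling is, and no uniqueness of optimal actions is needed.

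Assumption 2 does not require noise. Let
\[
x_i(t+1)=\varrho\,x_i(t)+F(a_i(t),e_t)+\xi_i(t),\qquad|\varrho|<1,
\]
where $F$ is bounded and continuous and the noise is i.i.d.\ and integrable, possibly zero. Suppose that $\mu_0$ has a finite mean, and that $c$ satisfies Assumption 1(a) and is $\ell$-Lipschitz in $x$. Assumption 1 holds with $w(x)=|x|$. By backward induction, $V^\bnu_t$ is $\ell/(1-|\varrho|)$-Lipschitz. So Assumption 2 holds, and Theorem~\ref{thmA} applies.

\subsection{The Exceptional Agents Cannot Be Omitted}

Let $\sX=\{-1,1\}$ and $\sA=\{0,1\}$, and let $\mu_0$ be uniform. Write $\bar\mu$ for the mean of $\mu$, and put
\[
p(y|x,a,\mu)=\frac{e^{y(8\bar\mu+2a)}}{2\cosh(8\bar\mu+2a)},\qquad
c(x,a,\mu)=\frac{1-\bar\mu}3+\frac a8 .
\]
Assumptions 1 and 3 hold. Against any exogenous flow, the only optimal action is $0$. The policy ``always play $0$'' is thus the restarted policy of a $(T,R,\delta)$-menu for all $T,R,\delta$. If every agent uses it, the average cost is $1/3$, by symmetry.

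\begin{proposition}
For every $N$, an agent that always plays $1$ has average cost at most $5/24=1/3-1/8$, whatever the others do. Hence, for $\eps<1/8$, there is no average-cost $\eps$-Nash equilibrium in which only the mean-field action $0$ is played.
\end{proposition}

\begin{proof}
Let Agent 1 always play $1$. The probability of moving to state $1$ increases with $\bar\mu$ and with $a$. By a monotone coupling, it suffices to treat the case in which the others always play $0$.

Write $\bar x$ for the mean of a configuration $\bx$. The probability of a transition from $\bx$ to $\by$ is proportional, as a function of $\by$, to the symmetric weight
\[
\exp(8N\bar x\bar y+2x_1+2y_1).
\]
As is usual for parallel spin dynamics \cite{Per}, the unique invariant law is therefore the $\bx$-marginal of the normalized weight.

Let $E_0$ denote expectation under the law proportional to $\exp(8N\bar x\bar y)$, and put $r=E_0[\bar x\bar y]$. The function $\Phi(s)=\log\sum_{\bx,\by}e^{sN\bar x\bar y}$ is convex, so
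\[
8Nr=8\Phi'(8)\ge\Phi(8)-\Phi(0)\ge8N-N\log4 .
\]
Thus $r>0.82$. Put $\theta=\tanh2>0.96$, so that $e^{2x_1}$ is proportional to $1+\theta x_1$. The law defining $E_0$ is invariant under $(\bx,\by)\mapsto(-\bx,-\by)$, under exchanging $\bx$ and $\by$, and under separate permutations of their coordinates. In particular $E_0[\bar x^2]\ge r$, by the Cauchy--Schwarz inequality. The invariant mean of $\bar x$ is
\[
\frac{E_0[\bar x(1+\theta x_1)(1+\theta y_1)]}{E_0[(1+\theta x_1)(1+\theta y_1)]}
=\frac{\theta(E_0[\bar x^2]+r)}{1+\theta^2r}\ge\theta r>\frac34 .
\]
The average cost of Agent 1 is therefore at most $1/12+1/8=5/24$.
\end{proof}

\section{Conclusion}\label{sec7}

Under continuity and drift conditions, and when an agent's own initial state is asymptotically irrelevant, mean-field games yield approximate average-cost equilibria of finite games with population-dependent dynamics. The mean-field equilibrium is restarted from the observed distribution, and $O(1/\eps)$ agents take over the influence that a deviator could otherwise exploit. Neither the hypothesis on the initial state nor the exceptional agents can be omitted from the theorems.

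Several questions remain. Our proofs give no rate for $N(\eps)$ and no efficient construction of the exceptional policies, and the horizon threshold $n_0$ in Theorem~\ref{thmB} depends on $N$. The argument also relies on a single cost level shared by all agents. With several populations there are several such levels, which may conflict, and a different argument is needed.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{periodic}}

For finite models, related finite-memory results are proved in \cite{CSZ}. The covering argument in Step 1 is borrowed from the proof of the ergodic theorem in \cite{KW}.

Let $H$ be a common period of the policies in $\bpi_{-i}$. Write $\rho^-=\rho^-_i(\bpi)$, and fix $r'\in(\rho^-,r)$. Call $[(j-1)H,jH)$ round $j$. Let $Y_j\in[0,1]$ be the average of $g_t$ over this round, and put $S_n=Y_1+\dots+Y_n$. The value $Y_j$ is known to Agent $i$ before the transition into time $jH$. At the start of each round, the other agents begin afresh.

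\emph{Step 1.} Define
\[
p_n\coloneqq\sup_{\bx,\tau}\ \rP^{(\bpi_{-i},\tau)}_{\bx}\bigl(S_l\le lr'\text{ for }1\le l\le n\bigr).
\]
We show that $p_n$ is bounded away from zero. Call $j\ge0$ \emph{low} if $S_{j+l}-S_j\le lr'$ for $1\le l\le n$. By conditioning on the complete history at time $jH$, each $j$ is low with probability at most $p_n$, for all $\bx$ and $\tau$.

Fix $m>n$. Start from $j=0$, and move as follows while $j\le m-n$. If $j$ is low, go to $j+1$. Otherwise go to some $j+l$ with $l\le n$ and $S_{j+l}-S_j>lr'$. The intervals crossed are disjoint, lie in $[0,m]$, and have total length greater than $m-n$. Since the $Y_j$ are nonnegative,
\[
S_m\ge r'\bigl(m-n-\#\{j<m:j\text{ is low}\}\bigr).
\]
Taking expectations gives $G_{mH}((\bpi_{-i},\tau),\bx)\ge r'(1-n/m-p_n)$ for all $\bx$ and $\tau$. An incomplete last round is negligible in the limit, so $\rho^-\ge r'(1-p_n)$. Hence
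\[
p_n\ge1-\rho^-/r'\eqqcolon3u>0\quad\text{for all }n .
\]

\emph{Step 2.} Choose an integer $C$ with $(1-\vartheta)^C\le u$. We claim that for every $n$ there is a policy $\tau_n$ such that, when the initial configuration has law $\zeta^{\otimes N}$,
\begin{equation}\label{trial}
\rP^{(\bpi_{-i},\tau_n)}\bigl(S_l\le lr'+C\text{ for }1\le l\le n\bigr)\ge u .
\end{equation}
By Step 1, there are $\bx$ and $\tau$ under which $S_l\le lr'$ for all $l\le n+C$ with probability at least $2u$. Let $j\ge1$ be the first index such that the transition into time $jH$ is a reset. Then $\rP(j>C)\le u$. So with probability at least $u$, we have $j\le C$ and
\[
S_{j+l}-S_j\le(j+l)r'\le lr'+C\quad\text{for }1\le l\le n .
\]
Condition on $j$ and on everything that happened before time $jH$. The configuration at time $jH$ has law $\zeta^{\otimes N}$, the other agents begin afresh, and Agent $i$ uses the continuation of $\tau$ after a fixed history. At least one of these continuations satisfies \eqref{trial}.

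\emph{Step 3.} Consider the following policy for $n$ rounds. Begin a \emph{trial} of $\tau_n$ at time $0$. Suppose that, at the end of a round, the current trial has lasted $l$ rounds and its values $Y_j$ sum to more than $lr'+C$. Then declare a failure, forget all past observations, and begin a new trial of $\tau_n$ in the next round.

A failure is determined before the transition that opens the next round. That transition is thus a reset with conditional probability $\vartheta$. By \eqref{trial}, each failure is the last one with conditional probability at least $\vartheta u$. The expected number of failures is therefore at most $1/(\vartheta u)$. A trial that lasts $l$ rounds contributes at most $lr'+C+1$ to $S_n$. Hence, from every initial configuration,
\[
E[S_n]\le nr'+(C+1)\Bigl(1+\frac1{\vartheta u}\Bigr).
\]
The constants $C$ and $u$ do not depend on $n$, so the right side is at most $nr$ for large $n$. Repeating this policy with period $nH$ gives a periodic $\tau$ with $\rho^+(\bpi_{-i},\tau)\le r$. \qed

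\end{document}
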